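# Converted Spiking Networks Need a Time Constant Exponential in the Square Root of Their Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

How much time a spiking neural network (SNN) needs to reproduce a deep firing-rate network (ANN) determines (i) how far a rate code can travel through a circuit and (ii) whether ANN-to-SNN conversion scales. We determine the worst-case trade-off between accuracy, depth $L$ and membrane time constant $\tau$ for the standard conversion to leaky integrate-and-fire (LIF) neurons, uniformly in the width. If every layer has spectral norm at most one, the worst mean squared output error is
$$\exp\Big(-(1+o(1))\,\frac{\log^2\tau}{\pi^2L}\Big)\qquad\text{for }\ \sqrt{L\log L}\ll\log\tau\ll L .$$
For every sufficiently large fixed $a$, error $L^{-a}$ requires $\tau=\exp(\Theta(\sqrt{L\log L}))$, although the ANN is 1-Lipschitz. We also find the sharp exponential rate for every other bound on the spectral norms. The upper bound covers unbounded streams and arbitrary initial states. The lower bound needs only a constant input, and networks of width polynomial in $\tau$ attain it over polynomially long horizons. In contrast, randomly firing neurons reach error $O(L/\tau)$.

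## 1 Introduction

A converted SNN trades speed for precision. A longer time constant $\tau$ represents activations more finely, but a decoded output moves by at most $1/\tau$ per tick (time step). The smallest $\tau$ that gives an accurate output therefore sets the reaction time of the network.

Oh & Lee (2026) showed that an LIF network, run without resets between frames, tracks its firing-rate network on a stream. For a constant input their error bound is $O(1/\tau)$. For layered networks, its constant contains a product of absolute row sums of the weight matrices. With width $n$ and spectral norms one, that product can be $n^{L/2}$. This leaves open how $\tau$ must scale with depth.

There is a natural guess. Each neuron adds an error of about $1/\tau$, and a layer of spectral norm one amplifies nothing. The output error should then be about $L/\tau$.

We show that this guess is false and find the correct law. A neuron can follow a rising input, but when its input falls it can only stay silent. It therefore turns fast fluctuations into slower and larger ones. Successive layers can repeat this effect until the jitter of single spikes has become an oscillation with period close to $\tau$.

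We first prove a tracking guarantee that is independent of the width and, for 1-Lipschitz layers, needs a time constant only subexponential in the depth. We then construct networks that attain its exponent.

## 2 Computing Dynamics of Deep Spiking Neural Networks

Consider layers $l=0,\dots,L$ of $n$ neurons each, with weight matrices $W_1,\dots,W_L$ and $W_0=0$. The *gain* of the network is $\max_l\|W_l\|_2$. The vector $c_l(t)$ collects the bias and the filtered external input of layer $l$. With $\mathrm{ReLU1}(x)=\min(\max(x,0),1)$, the firing-rate network is
$$y_l^*(t)=\mathrm{ReLU1}\big(c_l(t)+W_l\,y^*_{l-1}(t)\big).$$

Let $\tau\ge2$, $\eta=1/\tau$ and $\alpha=1-\eta$. The converted network has binary spikes $s_l$ and decoded outputs $y_l\in[0,1]^n$:
$$s_l(t+1)=\mathbb H\big(c_l(t)+W_l\,y_{l-1}(t)-y_l(t)\big),\qquad y_l(t+1)=\alpha\,y_l(t)+\eta\,s_l(t+1).\tag{1}$$
Here $\mathbb H$ is the Heaviside function, with $\mathbb H(0)=1$. Equation (1) is the exact form of the soft-reset LIF dynamics in Lemma 2.1 of Oh & Lee (2026), after dividing the argument of $\mathbb H$ by $\tau-1$ times the threshold.

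For vectors we write $|x|^2=\frac1n\sum_i|x_i|^2$. The worst-case conversion error is
$$\mathcal E_\gamma(\tau,L)=\sup\ \limsup_{t\to\infty}|y_L(t)-y_L^*|^2 ,$$
where the supremum runs over all widths, networks of gain at most $\gamma$, constant inputs and initial states.

### 2.1 Theoretical Analysis

Complete proofs are in Appendix B. We begin with the guarantee.

**Theorem 2.1 (Tracking at any width).** *Suppose the gain is at most $\gamma$ and $|c_l(t)-c_l(t-1)|\le\delta$ for all $l,t$. For every $\sigma\in(0,1)$, every initial state and every $T\ge2\tau\log\tau$,*
$$|y_L(T)-y_L^*(T)|\le\frac{C}{(1-\sigma)^{3/2}}\,\big(\tau^{-\sigma/2}+\tau\delta\big)\sum_{l=0}^L\Big(\frac{\gamma}{\cos(\pi\sigma/2)}\Big)^l ,$$
*where $C$ is an absolute constant.*

*Proof sketch.* We measure the error trajectory in a fractional Sobolev norm in time, of order $1-\sigma/2$. Monotonicity of the firing rule shows that a layer of neurons amplifies this norm by at most $1/\cos(\pi\sigma/2)$, up to a quantization term (Appendix B.1). ∎

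Optimizing over $\sigma$ leads to the function
$$I(\lambda)=\max_{0\le\sigma<1}\Big[\sigma\lambda+2\log\cos\frac{\pi\sigma}2\Big]=\frac{2\lambda}{\pi}\arctan\frac\lambda\pi-\log\Big(1+\frac{\lambda^2}{\pi^2}\Big).$$
The maximizer is $I'(\lambda)=\frac2\pi\arctan\frac\lambda\pi$. Since $I'$ is concave and vanishes at zero,
$$I(\lambda)\le\frac{\lambda^2}{\pi^2},\qquad I(\lambda)\sim\frac{\lambda^2}{\pi^2}\ \ (\lambda\to0),\qquad I(t\lambda)\le t^2I(\lambda)\ \ (t\ge1).\tag{2}$$
Our main result is that this exponent is attained.

**Theorem 2.2 (Matching lower bound).** *Fix $\gamma,\varepsilon,\lambda_0>0$. There is a constant $C$ such that the following holds whenever $L\ge C$ and $L^3\le\tau\le e^{\lambda_0L}$. Put*
$$\mu=L^{-C}\min\Big\{1,\ \gamma^{2L}\exp\Big(-(1+\varepsilon)\,L\,I\Big(\frac{\log\tau}{L}\Big)\Big)\Big\}.$$

*(a) There are a network of depth $L$ and gain at most $\gamma$, a constant input, and an initial state within $1/\tau$ of $y^*$ in every coordinate, such that $\lim_{t\to\infty}|y_L(t)-y_L^*|^2\ge\mu$.*

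*(b) For every integer $T\ge1$, some network of depth $L$, gain at most $\gamma$ and width at most $(\tau T/\mu)^C$ has $|y_L(t)-y_L^*|^2\ge\mu/4$ for all $t<T$, with a constant input and a suitable initial state.*

Section 3 outlines the construction. Together, the two theorems give the following law.

**Corollary 2.3 (Depth law).**

*(i) Unit gain. Let $\tau^*(L,\mu)=\inf\{\tau:\mathcal E_1(\tau,L)\le\mu\}$. If $L\to\infty$ and $\log L\ll\log(1/\mu)\ll L$, then*
$$\tau^*(L,\mu)=\exp\Big((\pi+o(1))\sqrt{L\log(1/\mu)}\Big).$$
*For every sufficiently large fixed $a$, $\ \tau^*(L,L^{-a})=\exp(\Theta(\sqrt{L\log L}))$.*

*(ii) Gain $\gamma\ge1$. For every $\lambda>0$,*
$$\lim_{L\to\infty}-\frac1L\log\mathcal E_\gamma(e^{\lambda L},L)=\max\{I(\lambda)-2\log\gamma,\ 0\}.$$

*(iii) Gain $0<\gamma<1$. As $\tau\to\infty$, $\ \sup_L\mathcal E_\gamma(\tau,L)=\tau^{-\frac2\pi\arccos\gamma+o(1)}$.*

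By (ii), the error starts to decay exponentially at the solution of $I(\lambda)=2\log\gamma$. As $\gamma\downarrow1$, this solution is asymptotic to $\pi\sqrt{2\log\gamma}$. For example, at gain $1.01$ the ANN is $1.01^L$-Lipschitz, while the critical time constant is about $1.56^L$.

## 3 Amplifying Spike Jitter through Depth

**Bursting neurons.** Our networks consist mainly of two kinds of neurons. *Clocks* receive a constant input and fire regularly. *Bursting neurons* follow their input during a short burst and then stay silent for the rest of a period. During the silence, the input can drop without affecting the output. We use this freedom to remove low frequencies from the input, and obtain the amplification $1/\cos(\pi\sigma/2)$ of Theorem 2.1.

**Weights from power spectra.** Suppose a layer contains every time shift of each of its spike trains. A matrix of norm at most $\gamma$ can then produce the inputs of the next layer whenever, at each frequency, their power is at most $\gamma^2$ times the available power. This reduces the design of weights to an inequality between spectra.

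**A travelling front.** We choose the numbers of bursting neurons so that the spectrum moves toward low frequencies by a factor of about $\tau^{1/L}$ per layer. The last layer oscillates with period about $\tau/L$. The clocks start the front and compensate for rounding.

**Randomized firing avoids the cascade.** The obstruction comes from deterministic spike timing. Suppose that a random threshold replaces the reset.

**Proposition 3.1.** *Replace the firing rule in (1) by $s_l(t+1)=\mathbb H(c_l+W_ly_{l-1}(t)-U_l(t))$, where all entries of all $U_l(t)$ are independent and uniform on $[0,1]$. For gain at most one and constant input,*
$$\limsup_{t\to\infty}\mathbb E\,|y_L(t)-y^*_L|^2\le\frac{L+1}{4\tau}.$$

For a single neuron, randomization raises the squared error from order $\tau^{-2}$ to order $\tau^{-1}$. For deep networks at error $L^{-a}$, it lowers the required time constant from superpolynomial to $O(L^{a+1})$.

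## 4 Related Works

**ANN-to-SNN Conversion.** The closest work is Oh & Lee (2026), whose model and tracking viewpoint we adopt. Their bound is better than ours for a fixed network as $\tau\to\infty$. Ours is uniform in the width and has a matching lower bound. Rueckauer et al. (2017) and Deng & Gu (2021) analyze how conversion errors accumulate over layers. Bu et al. (2022) identify uneven spike arrival as a separate source of error. Xiao et al. (2021) work under a spectral-norm condition, but assume a bound on the residual membrane potential. Theorem 2.1 needs no such assumption.

**Rate Codes in Layered Circuits.** Simulations by van Rossum et al. (2002) and Litvak et al. (2003) show that synchrony can obstruct the transmission of firing rates, and the former show that noise helps. Theorem 2.2 and the elementary Proposition 3.1 give a worst-case separation in this spirit. Memmesheimer & Timme (2006) design networks from prescribed spike patterns. Our clocks are the periodic orbits of Nagumo & Sato (1972).

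**Control and Optimization.** The proof of Theorem 2.1 uses a multiplier in the sense of Zames & Falb (1968), with exponential weights as in Boczar et al. (2017). Megretski (2001) proves related gain bounds for rate limiters. Equation (1) is also a constant-step Frank–Wolfe iteration for a variational inequality on a cube. Versions with vanishing steps are analyzed by Hough (2026) and Harks (2026), and a sharp dimension-free power law for strongly monotone operators is reported in arXiv:2612.49211. Corollary 2.3(iii) is a counterpart of such laws, and we claim no priority for its exponent. Our contribution is the dependence on depth and its realization by feedforward LIF networks.

**Analytic Tools.** The secant constant also occurs as the norm of a Riesz projection with a power weight (Gohberg & Krupnik, 1992). Optimizing over the local decay exponent of a front is a standard idea in the theory of pulled fronts (van Saarloos, 2003).

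## 5 Conclusion

We determined how the worst-case error of LIF conversion depends on depth, gain and time constant. Spectral-norm control is enough for tracking at any width. It is not enough for a time constant polynomial in the depth, because deterministic neurons can move their own jitter to low frequencies, where the decoder no longer removes it.

# Technical Appendices

## A Discussions and Limitations

**Worst Case.** The weights in Theorem 2.2 depend on $\tau$, and the initial phases of the clocks are prescribed. The constants are large. The theorem limits what can be guaranteed from spectral norms, and does not predict the accuracy of a given trained network.

**Scope.** We use the exponential decoder of (1). Other decoders and non-leaky neurons are not covered. The lower bound assumes $\log\tau=O(L)$ and loses a polynomial factor in $L$. In particular, it does not decide whether a *constant* error at unit gain already requires a superpolynomial time constant.

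## B Mathematical Proofs

### B.1 Proof of Theorem 2.1

Inner products are normalized like $|\cdot|$. Fix $T\ge2\tau\log\tau$, so that $\alpha^T\le\eta$. Put
$$\rho=\sqrt\alpha,\qquad D(\omega)=1-\rho e^{-i\omega},\qquad m=\cos(\pi\sigma/2)\ge1-\sigma .$$
For a vector sequence $x$ on $\mathbb Z$, let $\tilde x(t)=\rho^{T-t}x(t)$ and
$$\mathcal N(x)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|D(\omega)|^{2-\sigma}\,\Big|\sum_t\tilde x(t)e^{-i\omega t}\Big|^2d\omega .$$
We have $|D(\omega)|\ge(\eta+|\omega|)/C$. Fourier inversion and Cauchy–Schwarz therefore give
$$|x(T)|^2\le\frac{C\tau^{1-\sigma}}{1-\sigma}\,\mathcal N(x)^2.\tag{3}$$

**Lemma B.1 (One layer).** *Let $s(t+1)=\mathbb H(z(t))$ and $y(t+1)=\alpha y(t)+\eta s(t+1)$, with $y(0)\in[0,1]^n$. Let $y^*=\mathrm{ReLU1}(y^*+z^*)$. Define $e(t)=y(t)-y^*$ for $0\le t\le T$, and extend it by $e(t)=0$ for $t<0$ and $e(t)=\alpha^{t-T}e(T)$ for $t>T$. Suppose that*
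$$z(t)=z^*+q(t)-e(t)\qquad(0\le t<T),$$
*where $q(t)=0$ for $t<0$ and $\tilde q$ is square summable. Then $m\,\mathcal N(e)\le\mathcal N(q)+2\sqrt\eta$.*

*Proof.* Put $u=q-e$ and $\varphi(t)=e(t)-\alpha e(t-1)$. Redefine $s(t)=y^*$ for $t>T$. Then $\varphi(t)=\eta(s(t)-y^*)$ for all $t\ge1$, and $\varphi(0)=e(0)$. Consequently
$$\tilde\varphi(t)=\tilde e(t)-\rho\tilde e(t-1),\qquad\sum_t|\tilde\varphi(t)|^2\le\alpha^T+\eta\le2\eta .$$

For $1\le t\le T$, the vector $s(t)$ maximizes $\langle z(t-1),\cdot\rangle$ over $[0,1]^n$. The vector $y^*$ maximizes $\langle z^*,\cdot\rangle$ over the same cube. Thus $h(t)=\langle z^*,y^*-s(t)\rangle$ is nonnegative, and it vanishes for $t>T$. For each $k\ge1$,
$$\sum_{t=1}^T\alpha^{T-t}\langle u(t-1),\varphi(t)-\varphi(t+k)\rangle\ \ge\ \eta\sum_{t=1}^T\alpha^{T-t}\big(h(t)-h(t+k)\big)\ \ge\ 0.\tag{4}$$
The last step uses that the weights increase with $t$. The left sum is unchanged when extended to all $t\in\mathbb Z$.

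Write $(1-x)^{1-\sigma}=1-\sum_{k\ge1}w_kx^k$, where $w_k\ge0$ and $\sum_k w_k=1$. Set
$$\zeta(t)=\tilde\varphi(t)-\sum_kw_k\rho^k\tilde\varphi(t+k).$$
Averaging (4) with the weights $w_k$ gives $\sum_t\langle\rho\tilde u(t-1),\zeta(t)\rangle\ge0$. Since $\rho\tilde e(t-1)=\tilde e(t)-\tilde\varphi(t)$, this reads
$$\sum_t\langle\tilde e(t),\zeta(t)\rangle\le\sum_t\langle\rho\tilde q(t-1),\zeta(t)\rangle+\sum_t\langle\tilde\varphi(t),\zeta(t)\rangle .$$

The sequence $\zeta$ is obtained from $\tilde\varphi$ by the Fourier multiplier $\overline D^{1-\sigma}$, which has modulus at most $2$. It is obtained from $\tilde e$ by the multiplier $\overline D^{1-\sigma}D$. Since $|\arg D|\le\pi/2$, the latter has real part at least $m|D|^{2-\sigma}$. Parseval's identity now gives
$$m\,\mathcal N(e)^2\le\mathcal N(q)\,\mathcal N(e)+4\eta ,$$
which implies the claim. ∎

Apply the lemma to layer $l$ with
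$$y^*=y_l^*(T),\qquad z^*=c_l(T)+W_ly^*_{l-1}(T)-y_l^*(T),\qquad q=W_le_{l-1}+\bar c_l .$$
Here $\bar c_l(t)=c_l(t)-c_l(T)$ for $0\le t\le T$, and $\bar c_l(t)=0$ otherwise. Using $|D|\ge\eta/2$ and $|\bar c_l(t)|\le\delta|T-t|$, we get
$$\mathcal N(\bar c_l)^2\le2\tau^\sigma\sum_t\alpha^{T-t}|\bar c_l(t)-\alpha\bar c_l(t-1)|^2\le2\tau^\sigma\delta^2\Big(\alpha^TT^2+\sum_{k\ge0}\alpha^k\big(1+\eta(k+1)\big)^2\Big)\le C\tau^{1+\sigma}\delta^2 .$$
Also $\mathcal N(W_le_{l-1})\le\gamma\,\mathcal N(e_{l-1})$. Hence, with $e_{-1}=0$,
$$\mathcal N(e_l)\le\frac\gamma m\,\mathcal N(e_{l-1})+\frac Cm\big(\tau^{(1+\sigma)/2}\delta+\tau^{-1/2}\big).$$
Iterating and applying (3) proves the theorem. ∎

### B.2 Extremal bursts

A *burst* is a pair $(\Phi,v)$ of smooth real 1-periodic functions, together with a rational $p\in(0,\frac12]$, such that $\hat\Phi_0=0$, $\hat\Phi_1\ne0$ and
$$0\le p+\Phi'\le1,\qquad v\le0,\qquad v\cdot(p+\Phi')=0 .$$
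The function $p+\Phi'$ will be a firing rate, $\Phi$ the fluctuation of the output, and $G=\Phi+v$ the fluctuation of the input. Replacing $v$ by $\kappa v$ with $\kappa\ge0$ gives another burst. Write
$$\|F\|_\sigma^2=\sum_{j\ge1}j^{2-\sigma}|\hat F_j|^2 .$$

**Lemma B.2.**

*(a) The infimum of $\|G\|_\sigma^2/\|\Phi\|_\sigma^2$ over all bursts is at most $\cos^2(\pi\sigma/2)$ for $0<\sigma<1$, and is zero for $\sigma\ge1$.*

*(b) For each $\varepsilon>0$, some burst satisfies $\|\Phi+\sigma v\|_\sigma^2\le e^{-(1-\varepsilon)\pi^2\sigma^2/4}\|\Phi\|_\sigma^2$ for all sufficiently small $\sigma\ge0$.*

*(c) For each $J$, some burst has $\hat G_1=\dots=\hat G_J=0$ and $v<0$ on $[\frac14,\frac34]$.*

*Proof.* Take $h\in C_c^\infty(0,1)$ with $h\ge0$ and $\int h=1$. Take a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For large $M$, define on $[-\frac12,\frac12]$
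$$\Phi'(x)=Mh(-Mx)-1,\qquad v'(x)=-Mh(Mx)+\frac{1-\zeta(Mx)}{1-M^{-1}\int\zeta},\qquad v(0)=0 .$$
Both derivatives have mean zero, so $\Phi$ and $v$ extend periodically, and we normalize $\hat\Phi_0=0$. The function $v$ vanishes on $[-1/M,0]$, falls to $-1$ on $[0,1/M]$, and then rises back to zero. With $p=1$, multiplying $(\Phi,v,p)$ by a small positive rational gives a burst. This scaling does not affect the claims, so we omit it.

Let $\hat h(\xi)=\int h(x)e^{-2\pi i\xi x}dx$. For $j\ge1$, the $j$th Fourier coefficients of $\Phi'$ and $v'$ are
$$\overline{\hat h(j/M)}\qquad\text{and}\qquad-\hat h(j/M)-\frac{\hat\zeta(j/M)}{M-\int\zeta}.\tag{5}$$

*(a)* Let $0<\sigma<1$. By Riemann sums, $\|\Phi+\kappa v\|_\sigma^2/\|\Phi\|_\sigma^2\to1+\kappa^2-2\kappa R$ as $M\to\infty$, where
$$R=\frac{\int|\xi|^{-\sigma}\,\hat h(\xi)^2\,d\xi}{\int|\xi|^{-\sigma}|\hat h(\xi)|^2\,d\xi}=\frac{\iint h(x)h(x')(x+x')^{\sigma-1}\,dx\,dx'}{\iint h(x)h(x')|x-x'|^{\sigma-1}\,dx\,dx'} .$$
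The second equality holds because the Fourier transform of $|\xi|^{-\sigma}$ is a positive multiple of $|x|^{\sigma-1}$.

The ratio $R$ is invariant under dilating and rescaling $h$. We may thus take $h(x)=x^{-(1+\sigma)/2}\zeta((\log x)/X)$. Pass to logarithmic variables and let $X\to\infty$. With $\nu=(1-\sigma)/2$, dominated convergence gives
$$R\to\frac{\int(2\cosh\frac u2)^{\sigma-1}du}{\int|2\sinh\frac u2|^{\sigma-1}du}=\frac{B(\nu,\nu)}{2B(\nu,\sigma)}=\frac{\sin\pi\sigma}{2\sin\pi\nu}=\sin\frac{\pi\sigma}2 ,$$
where $B$ is the beta function. Now choose $\kappa=\sin(\pi\sigma/2)$.

For $\sigma\ge1$ take $\kappa=1$. By (5), the coefficients of $G'$ are $O(\min\{j/M,M/j\})$. For $\sigma=1$, $\|G\|_1$ stays bounded, while $\|\Phi\|_1^2$ has order $\log M$. For $\sigma>1$, $\|G\|_\sigma\to0$, while $|\hat\Phi_1|\to1/(2\pi)$.

*(b)* Put $d_j=j^2\,\mathrm{Re}(\hat\Phi_j\overline{\hat v_j})$. Every zero of $v$ is a maximum, so $\Phi'v'=-pv'$ everywhere. Integrating gives $\sum_j d_j=0$. Let
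$$\Delta=\sum_j d_j\log j=\sum_j d_j\log(j/M).$$
For $\kappa=\Delta/\|v\|_0^2$, expansion at $\sigma=0$ gives
$$\frac{\|\Phi+\sigma\kappa v\|_\sigma^2}{\|\Phi\|_\sigma^2}=1-\sigma^2\frac{\Delta^2}{\|\Phi\|_0^2\|v\|_0^2}+O(\sigma^3).$$
Away from zero, the Fourier transform of $-\log|\xi|$ is $1/(2|x|)$. So (5) yields, as $M\to\infty$,
$$\frac{\Delta}{\|\Phi\|_0\|v\|_0}\to\frac{-\int\log|\xi|\,\hat h(\xi)^2\,d\xi}{\int h^2}=\frac1{2\int h^2}\iint\frac{h(x)h(x')}{x+x'}\,dx\,dx' .$$
Hilbert's inequality on $L^2(0,\infty)$ bounds this double integral by $\pi\int h^2$, and the constant $\pi$ is sharp (Hardy et al., 1934). By density and dilation, the limit can be made arbitrarily close to $\pi/2$. Then $\kappa>0$, and $(\Phi,\kappa v)$ is the required burst.

*(c)* The functions $\cos2\pi jx$ and $\sin2\pi jx$, $1\le j\le J$, are linearly independent on $(\frac14,\frac34)$. Hence there is a fixed real-linear *correction map* that assigns to $(z_1,\dots,z_J)\in\mathbb C^J$ a real $w\in C_c^\infty(\frac14,\frac34)$ with $\hat w_j=z_j$.

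Take $\kappa=1$ and let $M\to\infty$. Then $\hat G_j\to0$ for each $j\ge1$, and $v(x)\to x-1$ uniformly on $[\frac14,\frac34]$. For large $M$, subtract from $v$ the correction with $z_j=\hat G_j$. ∎

### B.3 A travelling front

Fix $\lambda_0>0$ and $\varepsilon\in(0,\frac14]$. Define
$$\psi(\sigma)=\min\{-2\log\cos(\pi\sigma/2),\ 2\lambda_0\sigma\},$$
where the first entry is read as $+\infty$ for $\sigma\ge1$. This function is continuous, is positive for $\sigma>0$, and is asymptotic to $\pi^2\sigma^2/4$ at zero. Call a burst *good at* $\sigma$ if
$$\|G\|_\sigma^2\le e^{-(1-\varepsilon)\psi(\sigma)}\|\Phi\|_\sigma^2 .$$

We cover $[0,\infty)$ by good bursts.

- **Large $\sigma$.** Choose an integer $J$ with $\log J\ge2\lambda_0+1$. Call the burst of Lemma B.2(c) the *edge burst*. Choose $A\ge2$ with $e^{-(A-1)}\|G\|_0^2\le|\hat\Phi_1|^2$ for this burst. Since $\|G\|_\sigma^2\le J^{-\sigma}\|G\|_0^2$, it is good on $[A-1,\infty)$.
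- **Small $\sigma$.** Lemma B.2(b), with $\varepsilon/2$, gives a family $(\Phi,\sigma v)$ that is good at each $\sigma$ in some interval $[0,\sigma_0)$, with $\sigma_0<1$.
- **Other $\sigma$.** By Lemma B.2(a), continuity and compactness, finitely many open intervals in $(0,A)$ cover $[\sigma_0,A-1]$, each with a burst that is good throughout it.

Take a smooth partition of unity $(\chi_i)$ subordinate to this finite cover. The edge burst has weight one on $[A,\infty)$. Denote the $i$th burst at $\sigma$ by $(\Phi_i,v_{i,\sigma})$, and set
$$a_j(\sigma)=\sum_i\chi_i(\sigma)\,j^2|(\hat G_{i,\sigma})_j|^2,\qquad b_j(\sigma)=\sum_i\chi_i(\sigma)\,j^2|(\hat\Phi_i)_j|^2 .$$
These functions have suprema and Lipschitz constants at most $C/j^2$. Moreover, $b_1\ge1/C$ and
$$\sum_jj^{-\sigma}a_j(\sigma)\le e^{-(1-\varepsilon)\psi(\sigma)}\sum_jj^{-\sigma}b_j(\sigma).\tag{6}$$

For $V\ge1$ and $x\in\mathbb R$, put $x_j=x-\log j$. Define the *demand* and the *supply*
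$$\mathsf D(x)=\sum_{j:\,x_j>0}x_j^V\,a_j(V/x_j),\qquad\mathsf S(x)=\sum_{j:\,x_j>0}x_j^V\,b_j(V/x_j).$$

**Lemma B.3.** *There is $V\ge2A\lambda_0$ such that, for all $x\in\mathbb R$ and $0<\lambda\le\lambda_0$,*
$$\mathsf D(x)\le e^{I(\lambda/(1-2\varepsilon))}\,\mathsf S(x-\lambda).$$

*Proof.* We may assume $x>0$. Put $\sigma=V/x$. Constants in this proof do not depend on $V$.

*Case $\sigma\le A$.* If $F$ is bounded by one and 1-Lipschitz, then for $u\ge0$,
$$\Big|(1-u/x)_+^V\,F\Big(\frac V{x-u}\Big)-e^{-\sigma u}F(\sigma)\Big|\le\frac{C\sigma^2(1+u)^2}{V},\tag{7}$$
where the first term is zero for $u\ge x$. For $u\le x/2$, this follows from
$$0\le e^{-\sigma u}-(1-\sigma u/V)^V\le\frac{\sigma^2u^2}V,\qquad\Big|\frac V{x-u}-\sigma\Big|\le\frac{2\sigma^2u}V .$$
For $u>x/2$, the left side of (7) is at most $2\le8\sigma^2u^2/V^2$.

Apply (7) with $u=\log j$ and with $u=\lambda+\log j$, and sum over $j$:
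$$\frac{\mathsf D(x)}{x^V}=\sum_jj^{-\sigma}a_j(\sigma)+O\Big(\frac{\sigma^2}V\Big),\qquad\frac{\mathsf S(x-\lambda)}{x^V}=e^{-\sigma\lambda}\sum_jj^{-\sigma}b_j(\sigma)+O\Big(\frac{\sigma^2}V\Big).$$
Now use (6), $b_1\ge1/C$, and $\psi(\sigma)\ge\sigma^2/C$ on $[0,A]$. For large $V$,
$$\log\frac{\mathsf D(x)}{\mathsf S(x-\lambda)}\le\sigma\lambda-(1-\varepsilon)\psi(\sigma)+\frac{C\sigma^2}V\le\sigma\lambda-(1-2\varepsilon)\psi(\sigma).$$
If $\psi(\sigma)=2\lambda_0\sigma$, the right side is nonpositive. Otherwise it is at most $(1-2\varepsilon)I(\lambda/(1-2\varepsilon))$.

*Case $\sigma>A$.* Only the edge burst contributes, so $\mathsf D(x)\le(x-\log J)_+^V\|G\|_0^2$. If $x>\log J$, then $\log J-\lambda\ge1$ gives
$$\mathsf D(x)\le e^{-\sigma}(x-\lambda)^V\|G\|_0^2\le(x-\lambda)^V|\hat\Phi_1|^2\le\mathsf S(x-\lambda).\qquad∎$$

From now on $V$ is fixed. Constants may depend on $\gamma,\varepsilon,\lambda_0$, and hence on $V$ and the chosen bursts. The depth $L$ is sufficiently large.

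### B.4 Exact spike trains

In terms of the *trace* $Y=\tau y$, a neuron of (1) obeys
$$Y(t+1)=\alpha Y(t)+s(t+1),\qquad s(t+1)=\mathbb H(g(t)-Y(t)).\tag{8}$$
The *drives* $g$ of layer $l$ are the entries of $\tau c_l+W_lY_{l-1}(t)$. A periodic spike train has the periodic trace $Y(t)=\sum_{m\ge0}\alpha^ms(t-m)\in[0,\tau]$. For a periodic sequence $X$, let $\hat X(f)$ be the time average of $X(t)e^{-2\pi ift}$.

**Lemma B.4 (Bursting neurons).** *There is $K\le CL$ with the following property. For each burst used in B.3 and each rational $k\in[L,\tau/L]$, there are a periodic spike train $s$ with trace $Y$, and a real trigonometric polynomial $g^\circ$ with frequencies $j/k$, $|j|\le k/L$, such that:*

*(a) For $1\le j\le k/L$ and $f=j/k$,*
$$f^2|\hat Y(f)|^2\ge j^2|\hat\Phi_j|^2-\frac C{Lj^2},\qquad f^2|\hat g^\circ(f)|^2\le j^2|\hat G_j|^2+\frac C{Lj^2}.$$
*For the edge burst, $\hat g^\circ(f)=0$ when $j\le J$.*

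*(b) The drive $g(t)=g^\circ(t)+K\big(Y(t+1)-Y(t)\big)$ has margin two: $g(t)-Y(t)\ge2$ if $s(t+1)=1$, and $g(t)-Y(t)\le-2$ otherwise.*

*Proof.* Let $S(t)=pt+k\Phi(t/k)$ and $s(t)=\lfloor S(t)\rfloor-\lfloor S(t-1)\rfloor$. Since $0\le S'\le1$ and $p,k$ are rational, $s$ is binary and periodic.

The filter that takes $\lfloor S\rfloor$ to $Y$ has impulse response $1,-\eta,-\eta\alpha,\dots$, whose $\ell^1$ norm is $2$. Its frequency response is
$$\Gamma(f)=\frac{1-e^{-2\pi if}}{1-\alpha e^{-2\pi if}} .$$
For $1\le j\le k/L$ we have $|\Gamma(j/k)-1|\le Ck/\tau\le C/L$. Removing the floor gives
$$Y(t)=\tau p+k\sum_{j\ne0}\Gamma(j/k)\,\hat\Phi_j\,e^{2\pi ijt/k}+O(1).\tag{9}$$
In particular, $Y/\tau=p+O(1/L)$.

For $1\le j\le k/L$, any other term of (9) with frequency $j/k$ modulo one has index $j+mk$ for an integer $m\ne0$. By smoothness, these terms contribute $O(1)$ in total. So $\hat Y(j/k)=k\Gamma(j/k)\hat\Phi_j+O(1)$, and $f|\hat Y(f)|\ge j|\hat\Phi_j|-C/L$. Since $j|\hat\Phi_j|\le C/j^2$, the first bound in (a) follows.

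For the edge burst, subtract from $v$ the correction of Lemma B.2(c) with $z_j=(\Gamma(j/k)-1)\hat\Phi_j$ for $j\le\min\{J,k/L\}$, and $z_j=0$ otherwise. This correction is $O(1/L)$ in each fixed $C^m$ norm, so the result is still a burst. For every burst, now set
$$g^\circ(t)=\tau p+k\sum_{|j|\le k/L}\big(\Gamma(j/k)\hat\Phi_j+\hat v_j\big)e^{2\pi ijt/k}.$$
For $j\ge1$, the bracket differs from the original $\hat G_j$ by $O(1/(Lj^2))$. For the edge burst it vanishes when $1\le j\le J$. This proves (a).

The omitted harmonics contribute at most $Ck\sum_{j>k/L}j^{-2}=O(L)$. Hence
$$g^\circ(t)-Y(t)=k\,v(t/k)+O(L).$$
We always have $v\le0$. If $s(t+1)=1$, then $S'(t')>0$ for some $t'\in[t,t+1]$. Thus $v(t'/k)=0$, and $k\,v(t/k)=O(1)$.

Finally, $Y(t+1)-Y(t)=s(t+1)-Y(t)/\tau$. This is at least $\frac14$ if $s(t+1)=1$, and at most $-p/2$ otherwise. Taking $K$ to be a large multiple of $L$ proves (b). ∎

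**Lemma B.5 (Clocks).** *For each rational $f\in(0,\frac12]$, the spike train $s(t)=\lfloor tf\rfloor-\lfloor(t-1)f\rfloor$ solves (8) with a constant drive $g\in[0,\tau]$. Its trace satisfies*
$$|Y(t)-g|\le1,\qquad|\hat Y(f)|\ge\frac{\sin\pi f}{\pi(\eta+2\sin\pi f)} .$$

*Proof.* Let $Q$ be the reduced denominator of $f$, and let $\{\cdot\}$ denote the fractional part. Summation by parts gives
$$Y(t)=\eta\sum_{m\ge1}\alpha^{m-1}\big\lceil mf-\{tf\}\big\rceil .$$
This is strictly decreasing in the phase $\{tf\}\in\{0,\frac1Q,\dots,\frac{Q-1}Q\}$, because $\{mf\}$ takes each of these values. Also, $s(t+1)=1$ exactly when $\{tf\}\ge1-f$. So a constant $g$ separates the values of $Y$ that precede a spike from those that do not.

A spike raises $Y$, and silence lowers it, in each case by at most one. The maximum of $Y$ therefore follows a value below $g$, and the minimum follows a value above $g$. This gives $|Y-g|\le1$.

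Finally, a geometric sum gives $|\hat s(f)|=\sin(\pi f)/(Q\sin(\pi/Q))\ge\sin(\pi f)/\pi$. Divide by $|1-\alpha e^{-2\pi if}|\le\eta+2\sin\pi f$. ∎

**Lemma B.6 (Locking).** *Suppose $(Y,g)$ solves (8) with margin two. If $(Y',g')$ is another solution and $g'(t)-g(t)\to0$, then $Y'(t)-Y(t)\to0$.*

*Proof.* Let $\Delta=Y'-Y$, and wait until $|g'-g|<1$ holds permanently. If $\Delta(t)>1$, then $s'(t+1)\le s(t+1)$, so $\alpha\Delta(t)-1\le\Delta(t+1)\le\alpha\Delta(t)$. The case $\Delta(t)<-1$ is symmetric. Thus eventually $|\Delta|\le1$. From then on the spikes agree, and $\Delta$ decays geometrically. ∎

### B.5 Proof of Theorem 2.2(a)

Put
$$\lambda=\frac{\log(\tau/L^2)}L,\qquad I_\varepsilon=I\Big(\frac\lambda{1-2\varepsilon}\Big),\qquad r=\min\{1,\ \gamma^2e^{-I_\varepsilon-C_1/L}\},$$
where the constant $C_1$ is chosen in Step 2.

**Step 1: the bursting neurons.** Let $\mathcal K_l$ be the set of positive rationals whose prime factorization involves only primes up to $\tau$, with the following exponents. The exponent of $2$ is arbitrary. Each odd prime has an exponent of absolute value at most $R_0+(L-l)\log\tau$.

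Every half-open interval with endpoints $x$ and $2x$ contains the same finite number $m_l$ of points of $\mathcal K_l$. Choose $R_0$ so large that $m_0\le2m_L$. We will use the closure property
$$k\in\mathcal K_l,\quad j,j'\in\{1,\dots,\lfloor\tau\rfloor\}\quad\Longrightarrow\quad kj'/j\in\mathcal K_{l-1}.\tag{10}$$

Consider $k\in\mathcal K_l$ with $L\le k<Le^{l\lambda}$, so that $k\le\tau/L$. Put $u=l\lambda-\log(k/L)>0$. In layer $l$, the *type* $(i,k)$ is the neuron given by Lemma B.4 for the burst $(\Phi_i,v_{i,V/u})$ and this $k$. Its weight is
$$w=r^l\,u^V\chi_i(V/u).$$

Finitely many types have positive weight. Let $P$ be a common integer period of their traces and drives. A *group* consists of $P$ neurons that carry the $P$ time shifts of one pair $(Y,g)$. Include $\lceil Zw\rceil$ groups of each type, where $Z\ge P$ is so large that $\lceil Zw\rceil\le(1+1/L)Zw$ for all types. Each layer then has at most $L^CZm_0$ groups.

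**Step 2: supply covers demand.** Fix $l\ge1$, and a frequency $f\in(0,1/L]$ at which some $g^\circ$ of layer $l$ has a nonzero coefficient. Put $x=l\lambda+\log(fL)$.

A type whose $j$th harmonic is $f$ has $k=j/f$. It has $u=x-\log j$ if it lies in layer $l$, and $u=x-\lambda-\log j$ if it lies in layer $l-1$. By (10) and $j/f\ge L$, every term of $\mathsf S(x-\lambda)$ is represented in layer $l-1$. Summing Lemma B.4(a) over groups gives
$$f^2\sum_{\text{layer }l}|\hat g^\circ(f)|^2\le\Big(1+\frac1L\Big)Zr^l\Big[\mathsf D(x)+\frac CL(x-\lambda)_+^V\Big],$$
$$f^2\sum_{\text{layer }l-1}|\hat Y(f)|^2\ge Zr^{l-1}\Big[\mathsf S(x-\lambda)-\frac CL(x-\lambda)_+^V\Big].$$
To justify the first error term, there are two cases. If $V/x\le A$, then $x\ge2\lambda_0$, so $x^V\le2^V(x-\lambda)^V$. If $V/x>A$, only harmonics $j>J$ of the edge burst contribute, and these have $x-\log j\le x-\lambda$.

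We also have $\mathsf S(x-\lambda)\ge(x-\lambda)_+^V/C$. For a sufficiently large $C_1$, Lemma B.3 therefore gives
$$\Big(1+\frac1L\Big)\sum_{\text{layer }l}|\hat g^\circ(f)|^2\le\gamma^2\sum_{\text{layer }l-1}|\hat Y(f)|^2 .\tag{11}$$
At all other frequencies in $(0,\frac12]$, the left side is zero.

**Step 3: the clocks.** The full drive of a bursting neuron satisfies
$$|\hat g(f)|^2\le(1+1/L)\,|\hat g^\circ(f)|^2+(1+L)\,4K^2\sin^2(\pi f)\,|\hat Y(f)|^2 .$$
We cover the second term by adding groups of clocks of frequency $f$ to layer $l-1$, for each $f\in P^{-1}\mathbb Z\cap(0,\frac12]$. By Lemma B.5, the number of clock groups needed per bursting group is at most
$$\frac{4\pi^2(1+L)K^2}{\gamma^2}\sum_f(\eta+2\sin\pi f)^2|\hat Y(f)|^2\le CL^3 .$$
Here we used Parseval's identity, $|\eta Y|\le1$ and $|Y(t+1)-Y(t)|\le1$. Rounding up the total at each frequency adds at most $P\le Z$ groups per layer.

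Pad the layers to a common width with silent groups, which have $Y=0$ and $g=-\tau$. Clocks and silent neurons have constant drives, so they add no demand. The width satisfies $n\le L^CZPm_0$. By (11) and conjugate symmetry, the completed layers obey
$$\sum_{\text{layer }l}|\hat g(f)|^2\le\gamma^2\sum_{\text{layer }l-1}|\hat Y(f)|^2\qquad\text{for all }f\in P^{-1}\mathbb Z\setminus\mathbb Z.\tag{12}$$

**Step 4: the weights.** We use the matrix case of the lemma of Douglas (1966):
$$H^\top H\preceq\gamma^2E^\top E\quad\Longrightarrow\quad H=WE\ \text{ for some }W\text{ with }\|W\|_2\le\gamma.\tag{13}$$
Indeed, define $W(Ez)=Hz$, and let $W$ vanish on the orthogonal complement of the range of $E$.

Let the rows of $E$ list the traces of layer $l-1$ over one period. Let the rows of $H$ list the drives of layer $l$. In both matrices, subtract from each row its time average. Since groups contain all shifts, $E^\top E$ and $H^\top H$ are circulant. Their eigenvalues at $f\ne0$ are $P^2$ times the sums in (12), and both vanish at $f=0$. Thus (13) gives a matrix $W_l$.

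Every column of $E$ sums to zero on each group. Hence $W_l$ annihilates all vectors that are constant on groups, including the vector of mean traces. Let $\tau c_l$ be the vector of time averages of the drives in layer $l$. Then $\tau c_l+W_lY_{l-1}(t)$ is exactly the prescribed drive. The prescribed traces therefore form a periodic orbit of (1).

Each $c_l$ is constant on groups. By induction on $l$,
$$W_l\,y^*_{l-1}=0,\qquad y_l^*=\mathrm{ReLU1}(c_l).\tag{14}$$

Start the clocks on the periodic orbit, and start all other neurons at $y^*$. By Lemma B.5, this state is within $1/\tau$ of $y^*$ in every coordinate. The rows of $W_l$ that belong to clocks vanish, so the clocks stay on the orbit. All other neurons have margin two. Lemma B.6 and induction on $l$ show that the network converges to the orbit.

**Step 5: the output error.** The vector $y^*_L$ is constant on groups. On the orbit, the sum of squared errors in a group is therefore the same at every tick. For a group of type $(i,k)$, it is at least
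$$\frac{P\,|\hat Y(1/k)|^2}{\tau^2}\ge\frac{Pk^2}{C\tau^2}.$$
In layer $L$, there are $m_L$ values of $k$ with $1\le u<1+\log2$. They satisfy $k\ge\tau/(2eL)\ge L$, and each contributes at least $Zr^L$ groups. Dividing by $n$ gives
$$\lim_{t\to\infty}|y_L(t)-y_L^*|^2\ge L^{-C}r^L .$$
By (2), $I_\varepsilon\le(1-2\varepsilon)^{-2}I((\log\tau)/L)$. Since $\varepsilon$ can be taken arbitrarily small, part (a) follows. ∎

### B.6 Proof of Theorem 2.2(b)

Use the periodic orbit above, whose output error is at least $\mu$ at every tick. For each neuron, let $e,h\in\mathbb R^T$ list the values of $Y(t)-\tau y^*$ and $g(t)-\tau c$ for $0\le t<T$. Their entries are $O(\tau)$. By (14), the average of $hh^\top$ over layer $l$ is at most $\gamma^2$ times the average of $ee^\top$ over layer $l-1$, in the semidefinite order.

Sample $n'$ neurons independently and uniformly from each layer. Each entry of each sample average has variance $O(\tau^4/n')$. Apply Chebyshev's inequality and a union bound, using $L\le\tau$. For some multiple $n'\le\frac12(\tau T/\mu)^C$ of $2T$, there is a sample such that:

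- every one of these matrix averages changes by at most $\min\{1,\gamma^2\}/(32T)$ in norm;
- the mean squared output error is at least $\mu/2$ at every $t<T$.

Add to each layer $n'$ clocks of frequency $1/(2T)$, equally many in each phase. They have $h=0$. They fire once per period, so $|\hat Y(j/2T)|\ge1/(4T)$ for every $j$. For $z\in\mathbb R^T$, the average of $(z^\top e)^2$ over these clocks is thus at least
$$\frac1{16T^2}\sum_{j=1}^{2T-1}\Big|\sum_tz_te^{\pi ijt/T}\Big|^2=\frac{2T\|z\|_2^2-(\sum_tz_t)^2}{16T^2}\ge\frac{\|z\|_2^2}{16T}.$$
This covers both sampling errors. By (13), there are matrices $W_l'$ of norm at most $\gamma$ that map the rows $e$ of the new layer $l-1$ to the rows $h$ of the new layer $l$.

Let every neuron keep its values of $c$ and $y^*=\mathrm{ReLU1}(c)$, and use the new inputs $c_l'=c_l-W_l'y^*_{l-1}$. The new ANN then has the same activations $y^*$. Started on the sampled orbit, every neuron receives its prescribed drive for all $t<T$. The width is $2n'$, and the output error is at least $\mu/4$. ∎

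### B.7 Proofs of Corollary 2.3 and Proposition 3.1

*Proof of Corollary 2.3.* Let $\gamma\ge1$ and $\lambda=(\log\tau)/L\le\lambda_0$. Theorem 2.1, with $\delta=0$ and $\sigma=I'(\lambda)$, gives
$$\mathcal E_\gamma(\tau,L)\le\min\{1,\ CL^2\gamma^{2L}e^{-LI(\lambda)}\}.$$
Together with Theorem 2.2, and letting $\varepsilon\to0$, this proves (ii).

For $\gamma=1$ and $L^3\le\tau\le e^L$, the same two bounds give
$$LI(\lambda)-O(\log L)\le-\log\mathcal E_1(\tau,L)\le(1+\varepsilon)LI(\lambda)+O_\varepsilon(\log L).$$
For $\tau<L^3$, an output layer of clocks with $f=\frac12$ already gives $\mathcal E_1\ge1/(C\tau^2)\ge L^{-6}/C$. Part (i) and the formula in the abstract now follow from (2).

For (iii), let $\sigma^*=\frac2\pi\arccos\gamma$. For each $\sigma<\sigma^*$, the sum in Theorem 2.1 is bounded uniformly in $L$, so $\sup_L\mathcal E_\gamma(\tau,L)=O(\tau^{-\sigma})$. Conversely, $\lambda^*=\pi\tan(\pi\sigma^*/2)$ satisfies $I(\lambda^*)-2\log\gamma=\sigma^*\lambda^*$. Apply Theorem 2.2 with $L=\lceil(\log\tau)/\lambda^*\rceil$, and let $\varepsilon\to0$. ∎

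*Proof of Proposition 3.1.* Put $e_l=y_l-y_l^*$ and $e_{-1}=0$. Given the past, $s_l(t+1)$ has mean $\mathrm{ReLU1}(c_l+W_ly_{l-1}(t))$, which lies within $|e_{l-1}(t)|$ of $y_l^*$. Each coordinate has variance at most $\frac14$. By convexity,
$$\mathbb E|e_l(t+1)|^2\le\alpha\,\mathbb E|e_l(t)|^2+\eta\,\mathbb E|e_{l-1}(t)|^2+\frac{\eta^2}4 .$$
Thus $\limsup_t\mathbb E|e_l(t)|^2$ grows by at most $\eta/4$ from one layer to the next. ∎
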